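# Nonapproximable Stability Thresholds of Switched Systems Under Long-Run Activity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate how far stability tests can be improved for discrete-time switched linear systems whose mode signal is known only through bounds on its long-run activity. We consider two modes with rational matrices, each active at most a fraction $\rho$ of the time in the long run. The activity ratios need not converge. We prove that a number in $(1/2,1)$ is the threshold in $\rho$ for Lyapunov stability of such a system if and only if it is the lower limit of a computable sequence of rationals. Every such number is realized by a system for which it is also the threshold for asymptotic stability. Hence there is a single system whose threshold is not the limit of any computable sequence. For this system, every sound algorithmic test, including any refinement of the linear programming test of Cetinkaya, Ishii, and Hayakawa, stays a positive distance below the threshold. A weaker obstruction remains when the activity ratios are required to converge. The systems have large dimension, and the results concern asymptotic rather than exponential stability.

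## I. Introduction

Switched linear systems describe processes whose dynamics move among finitely many modes. They are a standard model in networked control, where the mode records which transmissions succeed. When failures are caused by a jamming attacker, neither the switching pattern nor its statistics can be assumed known. What is typically available is a bound on the fraction of time for which the attack can be sustained [1], [2].

For several classes of mode signals, asymptotic stability always has a finite certificate. Under arbitrary switching, it holds exactly when all products of some length are contractions [3], and there is a similar criterion for switching constrained by a graph [4]. Cetinkaya, Ishii, and Hayakawa [1] studied signals restricted only by lower and upper bounds on the long-run activity of each mode. They obtained a sufficient condition in the form of a linear program over products of length $h$, and observed that increasing $h$ can reduce its conservatism. This raises the question of whether some refinement of their test can approach the true stability threshold of every system in their framework.

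In this paper, we show that no algorithm can do so. We consider two modes with rational matrices, each active at most a fraction $\rho$ of the time, and we prove three results.

1. The lower limit of any computable rational sequence, if it lies in $(1/2,1)$, is the threshold in $\rho$ for both Lyapunov and asymptotic stability of some system (Theorem 4.1). In particular, there is one system for which every sound test leaves a positive gap and no computable sequence of estimates converges to the threshold.
2. Conversely, the threshold for Lyapunov stability is always such a lower limit (Theorem 4.3). The class of these thresholds is therefore determined exactly.
3. For each $\bar\rho<1$, every sound test fails to certify, even at $\rho=1/2$, some system that is asymptotically stable at $\rho=\bar\rho$ (Theorem 4.5).

The first result uses signals whose activity ratios oscillate. These are allowed by the signal model of [1], but not by the additional hypothesis of its stability theorem that block frequencies exist. The third result also applies under that hypothesis.

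Our analysis rests on a balance between two polynomial effects. The activity bounds force order $\ln t$ switches between two phases by time $t$, and we make each cycle contract the state by a fixed factor. Within a phase, the state may grow like a power of time. The threshold is the value of $\rho$ at which the two effects cancel, and we show that the exponent of the growth can be programmed.

Blondel and Tsitsiklis [5] proved that boundedness of all products of two rational matrices is undecidable, and a continuous-time counterpart appears in [6]. Those results concern a yes-or-no property of a varying system, whereas our first two results concern a real number attached to one system. In ergodic optimization, maximal averages are computable and the set of maximizing measures is effectively closed under general assumptions [7]. Our thresholds lie one level higher in the arithmetical hierarchy of real numbers [8]. The form of our characterization follows that of Hochman and Meyerovitch for entropies [9].

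Several ingredients come from earlier work. Repeating a test of small probability is a device from probabilistic automata [10], [11], and forcing infinitely many restarts is used in [12]. Theorem 4.5 adapts these ideas and those of [5] to activity bounds. Sublinear growth of matrix products, produced by a trade-off between gain and loss, was found by Protasov and Jungers [13] and developed in [14]. Colbrook and Stepaniants [15] realized all nonnegative rational growth exponents, and some irrational ones, with rational matrices. Our Lemma 3.3 makes the upper growth exponent depend on an arbitrary computation.

The paper is organized as follows. Section II defines the thresholds, and Section III develops the construction. The main results are proved in Section IV and applied to networked control in Section V. Section VI gives a three-dimensional example, and Section VII concludes the paper.

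We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers, and $|w|$ for the length of a word $w$. For matrices $M_a$ indexed by letters and $w=w_1\cdots w_h$, we set $M_w\triangleq M_{w_h}\cdots M_{w_1}$. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$.

## II. Switched System Stability Thresholds

### A. Switched System Dynamics

Consider the system
$$x(t+1)=A_{r(t)}x(t),\qquad t\in\mathbb N_0,\tag{1}$$
with $A_1,A_2\in\mathbb Q^{n\times n}$ and mode signal $r(t)\in\{1,2\}$. For a *level* $\rho\in[1/2,1]$, we impose the following condition.

**Assumption 2.1.** For $s=1,2$,
$$\limsup_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\mathbb 1[r(t)=s]\le\rho .$$

This is the signal model of [1] with lower bound $1-\rho$ and upper bound $\rho$ for both modes. For a mode word $q$, let $D(q)$ be its number of 2's minus its number of 1's, and define
$$\eta(r)\triangleq\limsup_{k\to\infty}\frac{|D(r(0)\cdots r(k-1))|}{k}.$$
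Assumption 2.1 is equivalent to $\eta(r)\le2\rho-1$. Adding or deleting a finite prefix does not change $\eta(r)$.

**Definition 2.2.** The system (1) is *stable at level $\rho$* if all trajectories are bounded for every signal satisfying Assumption 2.1. It is *asymptotically stable at level $\rho$* if all these trajectories tend to zero. The *thresholds* $\rho_{\rm s}$ and $\rho_{\rm a}$ are the suprema of the levels at which the respective properties hold, with the value $1/2$ if there is no such level.

**Remark 2.3.** These properties are equivalent to almost sure stability and almost sure asymptotic stability in the sense of [1], required for every random signal that satisfies Assumption 2.1 almost surely. Indeed, if the supremum of the norms of the matrix products is almost surely finite, then a small initial state makes large excursions improbable. Conversely, deterministic signals are special random signals.

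### B. Stability Tests

A *test* is an algorithm that receives $A_1,A_2$ and a rational level $\rho$, and may accept them. It is allowed to run forever. It is *sound* if it accepts only when the system is stable at level $\rho$. A search through an enumerable family of finitely checkable certificates is a test. An example is the linear program of [1], tried for all $h$ and all rational quadratic norms.

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. It is *liminf-computable* if it is the lower limit of such a sequence. No rate of convergence is required. There exist liminf-computable numbers that are not limit-computable [8]. By a rational affine change, such a number can be placed in $(1/2,1)$.

## III. Construction of Two-Phase Systems

We first work with more than two modes, called letters, and later encode them in two modes.

### A. Threshold of a Two-Phase System

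A *module* consists of a finite alphabet $\Sigma$, rational matrices $G_a$ for $a\in\Sigma$, and a rational column vector $e$. Its *growth exponent* is
$$\gamma\triangleq\limsup_{L\to\infty}\frac{\ln\Phi(L)}{\ln L},\qquad \Phi(L)\triangleq\max_{|w|\le L}\|G_we\| .$$

A module and a rational row vector $\phi$ define a *two-phase system* with state $(m,y)$, where $m$ is a scalar. Its letters are those of $\Sigma$ and one idle letter $\circ$, acting by
$$B_a(m,y)\triangleq\big(0,\;G_a(y+me)\big),\qquad B_\circ(m,y)\triangleq(m+\phi y,\;0).\tag{2}$$

For a letter sequence $\omega$, let $X_k$ be the number of letters from $\Sigma$ minus the number of idle letters among the first $k$ letters. Set $\nu(\omega)\triangleq\limsup_k|X_k|/k$. The sequence splits into maximal *active runs* of letters from $\Sigma$ and maximal *idle runs*. If $\nu(\omega)<1$, all runs are finite.

After the first idle letter, the state has the form $(m_0,0)$. Let $u_1,u_2,\ldots$ be the subsequent active runs. After a nonempty prefix $w$ of $u_j$, and during the idle run that follows $u_j$, the state is, respectively,
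$$(0,\;m_{j-1}G_we)\quad\text{and}\quad(m_j,0),\qquad m_j\triangleq m_{j-1}\,\phi G_{u_j}e .\tag{3}$$

**Lemma 3.1.** Suppose that $\gamma\in(0,\infty)$ and that $\phi G_we=\lambda\in(0,1)$ for all $w$. Let
$$\nu^*\triangleq\tanh\frac{\ln(1/\lambda)}{4\gamma}.$$
If $\nu(\omega)<\nu^*$, then all trajectories of (2) tend to zero. For each $\nu\in(\nu^*,1)$, there is a sequence $\omega$ with $\nu(\omega)=\nu$ and an unbounded trajectory.

*Proof.* For $\nu\in(0,1)$, put $\kappa\triangleq(1+\nu)/(1-\nu)$. The quantity $\lambda\kappa^{2\gamma}$ increases with $\nu$ and equals $1$ at $\nu=\nu^*$.

First suppose that $\nu(\omega)<\nu<\nu^*$, and choose $\gamma'>\gamma$ with $\lambda\kappa^{2\gamma'}<1$. Let $k_1<k_2<\cdots$ be the times at which the runs end. For large $i$,
$$k_{i+1}-k_i=|X_{k_{i+1}}-X_{k_i}|\le\nu(k_i+k_{i+1}),$$
so $k_{i+1}\le\kappa k_i$. Hence $|u_j|=O(\kappa^{2j})$. By (3), the norm of the state during $u_j$ and the next idle run is $O(\lambda^j\kappa^{2j\gamma'})$, which tends to zero.

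Next suppose that $\nu\in(\nu^*,1)$, and choose $\gamma'\in(0,\gamma)$ with $\lambda\kappa^{2\gamma'}>1$. Give the $i$th run the length $\lceil\kappa^i\rceil$, starting with an idle run. Then
$$k_i=\frac{\kappa^{i+1}}{\kappa-1}+O(i),\qquad |X_{k_i}|=\frac{\kappa^{i+1}}{\kappa+1}+O(i),$$
so $|X_{k_i}|/k_i\to\nu$. The ratio $X_k/k$ is monotone within each run. Therefore $\nu(\omega)=\nu$.

The run $u_j$ has length $L_j=\lceil\kappa^{2j}\rceil$. Begin it with a word attaining $\Phi(L_j)$, and complete it with arbitrary letters from $\Sigma$. Since $\Phi$ is nondecreasing and $L_{j+1}/L_j$ is bounded, we have $\Phi(L_j)\ge\kappa^{2j\gamma'}$ for infinitely many $j$. For these $j$, the trajectory from $(1,0)$ reaches norm at least $\lambda^{j-1}\kappa^{2j\gamma'}$. It is thus unbounded. $\square$

### B. Reduction to Two Modes

For an integer $b\ge3$, define
$$\nu_b(\rho)\triangleq\frac{b}{b-2}(2\rho-1).$$
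Note that $\nu_b(\rho)<1$ exactly when $\rho<1-1/b$.

**Lemma 3.2.** From $b$ and a two-phase system, one can compute nilpotent rational matrices $A_1,A_2$ with the following properties.

(a) The system (1) is stable at level $\rho$ if and only if all trajectories of (2) are bounded whenever $\nu(\omega)\le\nu_b(\rho)$. The same equivalence holds for asymptotic stability and convergence to zero.

(b) If a periodic $\omega$ with $\nu(\omega)=0$ gives an exponentially growing trajectory of (2), then a periodic $r$ with $\eta(r)=0$ gives one of (1).

*Proof.* Choose $p\in\mathbb N$ with $b^p\ge|\Sigma|$, and put $N=pb$. Encode the letters of $\Sigma$ by distinct mode words, each made of $p$ blocks of length $b$ that contain exactly one 1. Encode $\circ$ by a word made of $p$ blocks of length $b$ that contain exactly one 2. The values of $D$ on these two kinds of code words are $N(b-2)/b$ and $-N(b-2)/b$.

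The state space of (1) has one copy of the state space of (2) for each proper prefix $u$ of a code word, including the empty prefix. The matrix $A_s$ acts on copy $u$ as follows.

- If $us$ is a proper prefix of a code word, it moves the content to copy $us$.
- If $us$ is the code word of a letter, it applies the matrix of that letter and moves the result to the copy of the empty prefix.
- Otherwise it maps the content to zero.

Every code word contains both modes, so $A_1^{2N}=A_2^{2N}=0$.

Consider a trajectory that starts in copy $u$. If $ur$ is not a concatenation of code words, it reaches zero. If $ur$ encodes $\omega$, then at time $t$ it occupies a single copy, whose content is the state of (2) after $\lfloor(|u|+t)/N\rfloor$ letters. In this case $\eta(r)=\nu(\omega)(b-2)/b$. Every trajectory of (1) is a finite sum of such trajectories, and every $\omega$ occurs with $u$ empty. Both claims follow. $\square$

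The ratio $(b-2)/b$ does not depend on $\Sigma$. We may therefore choose $b$ before constructing the module.

### C. Modules With Prescribed Growth

Let $\mathcal T$ be a Turing machine that, on input $n\in\mathbb N$, either runs forever or outputs $P_n,R_n\in\mathbb N_0$ with $P_n+R_n\ge1$. Put $a_n\triangleq P_n/(P_n+R_n)$. Lemma A.1 in the Appendix provides an alphabet $\Delta$ and a function $F\colon\Delta^*\to\mathbb N_0$ represented by products of rational matrices. The zeros of $F$ are words $w_n$, one for each halting input $n$, and
$$|w_n|\ge n,\qquad 0\le a_n-\frac{\mu(w_n)}{|w_n|}\le\frac1n.\tag{4}$$
Here $\mu(w)$ is the number of occurrences in $w$ of a distinguished letter.

Choose a rational $\theta\in(0,1)$ such that $\theta$ times each matrix representing $F$ has norm at most one. Then $\theta^{|w|}F(w)$ has a computable upper bound. We can therefore compute a rational $c\in(0,1]$ for which the *gain* and *loss*
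$$g(w)\triangleq c\,\theta^{|w|},\qquad \ell(w)\triangleq g(w)\big(2F(w)+\theta^{\mu(w)}\big)\tag{5}$$
satisfy $0<\ell(w)\le1$ for all $w$.

Take the direct sum of the scaled representation of $F$ and the scalar representations of $1$, $\theta^{|w|}$, and $\theta^{|w|+\mu(w)}$. This gives rational matrices $M_a$ with $\|M_a\|\le1$, a column $\beta$, and rows $\alpha,\alpha'$ such that
$$\alpha M_w\beta=1-\ell(w),\qquad \alpha'M_w\beta=g(w).$$

The *trial module* of $\mathcal T$ has alphabet $\Sigma=\Delta\cup\{\#\}$, state $y=(\zeta,z,p)$, and initial vector $e=(\beta,0,1)$. Its matrices act by
$$G_a(\zeta,z,p)\triangleq(M_a\zeta,\,z,\,p),\qquad G_\#(\zeta,z,p)\triangleq\big((\alpha\zeta)\beta,\;z+\alpha'\zeta,\;p\big),$$
where $a\in\Delta$. After a word $v_1\#\cdots v_N\#v$ with $v_i,v\in\Delta^*$, we have $p=1$ and
$$\zeta=\pi_NM_v\beta,\qquad z=\sum_{i=1}^Ng(v_i)\pi_{i-1},\qquad \pi_i\triangleq\prod_{j=1}^i\big(1-\ell(v_j)\big).\tag{6}$$
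In particular, $\zeta$ is uniformly bounded, and telescoping gives
$$\sum_{i=1}^N\ell(v_i)\pi_{i-1}=1-\pi_N\le1.\tag{7}$$

**Lemma 3.3.** The trial module has the following properties.

(a) If $\mathcal T$ halts on no input, then $0\le z\le1/2$ after every word.

(b) If $\mathcal T$ halts on some input with $P_n=0$, then $z>2/3$ after some word.

(c) If $\mathcal T$ halts on every input and $a\triangleq\limsup_na_n>0$, then the growth exponent is $a/(1+a)$.

*Proof.* If $F(w)\neq0$, then $g(w)\le\ell(w)/2$ by (5). Hence (a) follows from (6) and (7).

If $F(w)=0$, then $g(w)/\ell(w)=\theta^{-\mu(w)}$. After the word $(w\#)^N$, we therefore have
$$z=\theta^{-\mu(w)}\big(1-(1-\ell(w))^N\big).\tag{8}$$
This exceeds $2/3$ for large $N$, which proves (b).

For (c), put $\gamma_0=a/(1+a)$. By (4),
$$\limsup_{n\to\infty}\frac{\mu(w_n)}{|w_n|+\mu(w_n)}=\gamma_0.\tag{9}$$

We first prove the lower bound. Use (8) with $w=w_n$ and $N=\lceil1/\ell(w_n)\rceil$. This gives $z\ge\frac12\theta^{-\mu(w_n)}$ at the length $L=N(|w_n|+1)$, and
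$$\ln L=\big(|w_n|+\mu(w_n)\big)\ln(1/\theta)+O(\ln|w_n|).$$
By (9), the growth exponent is at least $\gamma_0$.

For the upper bound, fix $\gamma'\in(\gamma_0,1)$. We claim that there is a constant $C$ with
$$g(w)\le C\,\ell(w)^{1-\gamma'}\qquad\text{for all }w\in\Delta^*.\tag{10}$$
If $F(w)\ne0$, then $g(w)\le\ell(w)\le\ell(w)^{1-\gamma'}$. By (9), all but finitely many zeros $w$ of $F$ satisfy $(1-\gamma')(|w|+\mu(w))\le|w|$. For these zeros,
$$\ell(w)^{1-\gamma'}\ge c\,\theta^{(1-\gamma')(|w|+\mu(w))}\ge g(w).$$
The finitely many exceptions are absorbed into $C$, which proves (10).

Distinguishing the cases $\ell\ge1/L$ and $\ell<1/L$ shows that $\ell^{1-\gamma'}\le\ell L^{\gamma'}+L^{\gamma'-1}$. A word of length at most $L$ has $N\le L$ in (6). Hence (7) and (10) yield
$$z\le C\big(L^{\gamma'}+NL^{\gamma'-1}\big)\le2CL^{\gamma'}.$$
The other coordinates are bounded, so the growth exponent is at most $\gamma'$. $\square$

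## IV. Limits of Stability Assessment

### A. Realization of Thresholds

We now combine the three lemmas of Section III.

**Theorem 4.1.** Let $1/2<\xi^-\le\xi^+<1$ be rational. Let $(\xi_n)$ be a computable sequence of rationals in $[\xi^-,\xi^+]$, and put $\xi\triangleq\liminf_n\xi_n$. From $\xi^-,\xi^+$ and a program for the sequence, one can compute nilpotent rational matrices $A_1,A_2$ such that (1) is asymptotically stable at every level $\rho<\xi$ and is not stable at any level $\rho>\xi$. In particular,
$$\rho_{\rm a}=\rho_{\rm s}=\xi .$$

*Proof.* Choose $b\ge3$ with $\xi^+<1-1/b$. For a rational $\lambda\in(0,1)$ and $\rho\in[\xi^-,\xi^+]$, define
$$\gamma(\rho)\triangleq\frac{\ln(1/\lambda)}{4\operatorname{artanh}\nu_b(\rho)},\qquad a(\rho)\triangleq\frac{\gamma(\rho)}{1-\gamma(\rho)}.$$
Choose $\lambda$ so close to $1$ that $\gamma(\xi^-)<1/2$. Then $a(\cdot)$ is continuous, decreasing, and computable, with values in $(0,1)$.

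Let $\mathcal T$ output $P_n,R_n$ such that $|a_n-a(\xi_n)|\le1/n$. Then $\limsup_na_n=a(\xi)$. By Lemma 3.3(c), the trial module of $\mathcal T$ has growth exponent $\gamma(\xi)$.

Form the two-phase system with $\phi(\zeta,z,p)\triangleq\lambda p$. Since $p=1$ after every word, Lemma 3.1 applies, and it gives $\nu^*=\nu_b(\xi)$. The function $\nu_b$ is strictly increasing, so the result follows from Lemma 3.2(a). $\square$

Every liminf-computable $\xi\in(1/2,1)$ is covered by Theorem 4.1, because its sequence can be clipped to a rational interval around $\xi$.

**Corollary 4.2.** There is a system (1) with rational matrices and $\rho_{\rm a}=\rho_{\rm s}=\xi\in(1/2,1)$ for which the following hold.

(a) No computable sequence of rationals converges to $\xi$.

(b) For every sound test, there is $\delta>0$ such that the test accepts this system at no level above $\xi-\delta$.

(c) For every algorithm that lists only rational levels at which this system is not stable, there is $\delta>0$ such that all listed levels exceed $\xi+\delta$.

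Moreover, for every fixed rational $\rho\in(1/2,1)$, deciding stability or asymptotic stability at level $\rho$ for given rational matrices is $\Sigma^0_2$-hard.

*Proof.* Apply Theorem 4.1 to a number $\xi$ that is liminf-computable but not limit-computable. This gives (a).

The levels accepted by a sound test can be enumerated, and none exceeds $\xi$. If there are any, their supremum is the limit of their running maxima. It is therefore limit-computable and cannot equal $\xi$. This proves (b), and the same argument with minima proves (c).

For the last claim, fix rationals with $1/2<\xi^-<\rho<\xi^+<1$. Given a program that enumerates a set, put $\xi_n=\xi^-$ if a new element appears at step $n$, and $\xi_n=\xi^+$ otherwise. The resulting system is asymptotically stable at level $\rho$ if the set is finite, and is not stable otherwise. Finiteness of an enumerated set is $\Sigma^0_2$-complete [16]. $\square$

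The gap in (b) is not a matter of computation time. It remains if the test runs forever, and even if the test searches through all proofs in a sound, effectively axiomatized theory. In contrast, asymptotic stability under arbitrary switching can always be confirmed by a finite search.

### B. A Matching Upper Bound

The next result shows that Theorem 4.1 cannot be extended to a larger class of numbers.

**Theorem 4.3.** For every system (1) with rational matrices, $\rho_{\rm s}$ is liminf-computable.

*Proof.* We may assume that $\rho_{\rm s}\in(1/2,1)$. Then $\eta_{\rm s}\triangleq2\rho_{\rm s}-1$ is the infimum of $\eta(r)$ over signals that have an unbounded trajectory. We describe instability by a finite condition with two quantifiers, and then convert this condition into a sequence.

For $\eta>\eta_{\rm s}$, let $V_\eta\subset\mathbb Q^n$ consist of the initial states whose trajectories are bounded for every $r$ with $\eta(r)<\eta$. This is a proper subspace, and it can only grow as $\eta$ decreases. Hence it equals a fixed subspace $V$ on some interval $(\eta_{\rm s},\eta_1]$ with $\eta_1$ rational. The algorithm below has $\eta_1$ and a basis of $V$ built in.

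Fix a rational $\eta\in(0,\eta_1]$. Call $L\in\mathbb N$ a *reserve length* if, for each $x\in\mathbb Q^n\setminus V$, there is a mode word $v$ with
$$|v|=L,\qquad |D(v)|<\eta L,\qquad A_vx\notin V.\tag{11}$$
This property is decidable, since it says that an intersection of finitely many rational subspaces is contained in $V$. Call a word $q$ *$L$-balanced* if every prefix $q'$ of $q$ satisfies $|D(q')|\le\eta|q'|+L$. Consider the following statement.

> $Q(\eta)$: For all $x\in\mathbb Q^n\setminus V$ and $K\in\mathbb N$, there exist $L$ and $q$ such that $L$ is the least reserve length, $q$ is $L$-balanced, $|q|>K$, $A_qx\notin V$, and $\|A_qx\|>K$.

*If $Q(\eta)$ holds, then $\eta\ge\eta_{\rm s}$.* Start from any rational $x\notin V$, and apply $Q(\eta)$ to the current state with $K=1,2,\ldots$ in turn. Concatenating the words gives a signal $r$ with an unbounded trajectory. Only $O(\sqrt t)$ of these words have begun by time $t$. Thus $|D(r(0)\cdots r(t-1))|\le\eta t+O(\sqrt t)$, and $\eta(r)\le\eta$.

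*If $\eta>\eta_{\rm s}$, then $Q(\eta)$ holds.* The subspace $V$ is the intersection of the subspaces of bounded initial states of the individual signals. By finite dimensionality, finitely many signals suffice. Hence there are signals $r^1,\ldots,r^d$ with $\eta(r^i)<\eta$ such that each rational $x\notin V$ has an unbounded trajectory under one of them. Such a trajectory never enters $V$, because its tail would then be bounded. The prefixes of $r^1,\ldots,r^d$ therefore show that every large $L$ is a reserve length.

Let $L$ be the least reserve length. There is $\delta>0$ such that every word in (11) satisfies $|D(v)|\le\eta L-\delta$. There is also $C$ such that every prefix $q'$ of every $r^i$ satisfies $|D(q')|\le\eta|q'|+C$.

Given $x\notin V$, apply (11) successively $k$ times, where $k\delta\ge C$. The resulting word is $L$-balanced and leaves the state outside $V$. Its value of $|D|$ is at most $\eta kL-C$. Continue with a signal $r^i$ that makes the new state unbounded. Every prefix of the combined signal is $L$-balanced and leaves the state outside $V$. Suitable long prefixes witness $Q(\eta)$.

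It remains to construct the sequence. The statement $Q(\eta)$ has the form $\forall i\,\exists j\,S(\eta,i,j)$ with $S$ decidable. Enumerate the rationals in $(0,\eta_1]$ as $\eta^{(1)},\eta^{(2)},\ldots$. Call a pair $(l,i)$ with $l\le i$ *verified* if $\exists j\,S(\eta^{(l')},i',j)$ holds for all $i'\le i$ and all $l'\le i$ with $\eta^{(l')}\ge\eta^{(l)}$. Enumerate the verified pairs without repetition, and output $\eta^{(l)}$ for each of them.

Every $\eta^{(l)}>\eta_{\rm s}$ is output infinitely often. If $\eta^{(l')}<\eta_{\rm s}$, then $Q(\eta^{(l')})$ fails at some index $i'$. Every verified pair with $\eta^{(l)}\le\eta^{(l')}$ then has $i<\max\{l',i'\}$, so there are only finitely many such pairs. The lower limit of the outputs is thus $\eta_{\rm s}$. $\square$

Theorems 4.1 and 4.3 together give the following characterization.

**Corollary 4.4.** A number in $(1/2,1)$ is the threshold $\rho_{\rm s}$ of a two-mode system with rational matrices if and only if it is liminf-computable.

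### C. Signals With Convergent Activity Ratios

The destabilizing signals in Lemma 3.1 oscillate between the activity bounds. The stability theorem of [1] excludes them by assuming that block frequencies exist. We now give an obstruction that needs only periodic signals, for which these frequencies always exist.

**Theorem 4.5.** Let $\bar\rho\in[1/2,1)$ be rational. From a Turing machine $\mathcal U$, one can compute nilpotent rational matrices $A_1,A_2$ with the following properties.

(a) If $\mathcal U$ does not halt on the empty input, then (1) is asymptotically stable at level $\bar\rho$.

(b) If $\mathcal U$ halts on the empty input, then some periodic signal, with each mode active exactly half of the time, gives an exponentially growing trajectory.

Consequently, every test that is sound for periodic signals fails to accept at level $1/2$ some system that is asymptotically stable at level $\bar\rho$.

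*Proof.* Let $\mathcal T$ ignore its input, simulate $\mathcal U$ on the empty input, and output $(P_n,R_n)=(0,1)$ if $\mathcal U$ halts. Use its trial module with $\phi(\zeta,z,p)\triangleq\frac32z$, and apply Lemma 3.2 with $\bar\rho<1-1/b$.

Suppose that $\mathcal U$ does not halt. By Lemma 3.3(a), the vectors $G_we$ are bounded and $0\le\phi G_we\le3/4$. A sequence with $\nu(\omega)\le\nu_b(\bar\rho)<1$ has infinitely many runs. By (3), its trajectories tend to zero. This proves (a).

Suppose that $\mathcal U$ halts. By Lemma 3.3(b), some word $u$ has $\phi G_ue>1$. Repeating $\circ^{|u|}u$ periodically gives $\nu(\omega)=0$ and exponential growth. This proves (b).

A test that is sound for periodic signals accepts no system of type (b) at level $1/2$. If it accepted every system of type (a) at that level, the nonhalting machines would be enumerable, which is false. $\square$

## V. Application to Networked Control Under Jamming Attacks

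We now interpret these results in two networked control settings.

### A. One Channel With Lower and Upper Bounds

Consider the loop
$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)=(1-l(t))Kx(t),$$
where $l(t)=1$ indicates a transmission failure. Suppose that all limit points of the average failure ratio lie in $[1-\rho,\rho]$. Two-sided bounds of this kind are used in [1, Sec. IV-B].

With $A=A_2$, $B=I$, and $K=A_1-A_2$, the loop is the system (1) with $r(t)=l(t)+1$. Theorems 4.1 and 4.5 and Corollary 4.2 therefore hold for such loops, even when both $A$ and $A+BK$ are nilpotent.

### B. Two Channels With Upper Bounds Only

The lower bounds can be dropped if there are two channels. Let
$$u(t)=(1-l_1(t))K_1x(t)+(1-l_2(t))K_2x(t).$$
Suppose that the attacker jams at most one channel at a time, and jams each channel at most a fraction $\rho$ of the time in the long run.

Take $A=A_1+A_2$, $B=I$, and $K_s=-A_s$. Jamming channel $s$ produces the matrix $A_s$, while a step without jamming sends the state to zero. The only attacks that matter are therefore the signals of Assumption 2.1, and the thresholds are again those of (1).

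## VI. Example

The mechanism of Lemma 3.1 is already visible in dimension three. Consider
$$A_1=\begin{bmatrix}1&1/4&0\\0&0&0\\0&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0&0\\1&1&0\\1&1&1\end{bmatrix}.$$
This is a two-phase system with idle matrix $A_1$ and a single active letter, for which
$$G=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad e=\begin{bmatrix}1\\0\end{bmatrix},\qquad \phi=\begin{bmatrix}1/4&0\end{bmatrix}.$$
Here $\gamma=1$ and $\lambda=1/4$, so $\nu^*=1/3$. No encoding is needed, and Lemma 3.1 gives
$$\rho_{\rm a}=\rho_{\rm s}=2/3 .$$
For $\rho\in(2/3,1)$, the attacker alternates between the modes with run lengths $\lceil(\rho/(1-\rho))^i\rceil$, and the state is unbounded.

The linear program of [1] certifies no level for this system. It maximizes $\sum_q\rho_q\ln\|A_q\|$ over distributions $(\rho_q)$ on words of length $h$ that respect the activity bounds, and it requires a negative optimal value. Assigning weight $1/2$ to each of the two constant words is always feasible. Both matrices have the eigenvalue $1$, so the optimal value is nonnegative for every $h$ and every induced norm.

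In this example the gap can be closed by computing $\gamma$. Corollary 4.2 shows that for other modules no algorithm can close it.

## VII. Conclusion

We determined which numbers in $(1/2,1)$ occur as Lyapunov stability thresholds of rational two-mode systems under symmetric long-run activity bounds. They are exactly the lower limits of computable sequences, and each of them is also a threshold for asymptotic stability. As a result, no algorithmic refinement of the linear programming approach can converge to the threshold for every system, even without a rate of convergence.

Our constructions rely on subexponential decay and give no obstruction to testing exponential stability. They also do not cover a single channel with only an upper bound on the jamming ratio. Finally, we proved the upper bound of Theorem 4.3 only for $\rho_{\rm s}$. Whether $\rho_{\rm a}$ is always liminf-computable remains open.

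## Appendix

A function on words is a *rational series* if it has the form $w\mapsto\alpha M_w\beta$ with rational matrices and vectors. Direct sums and Kronecker products show that rational series are effectively closed under linear combinations and pointwise products. Letter counts and indicator functions of regular languages are rational series. The following lemma uses the classical matrix encoding of word equations [17].

**Lemma A.1.** From a machine $\mathcal T$ as in Section III-C, one can compute an alphabet $\Delta$, a distinguished letter $\mathsf m\in\Delta$, and a rational series $F\colon\Delta^*\to\mathbb N_0$ with the following property. The zeros of $F$ are distinct words $w_n$, one for each input $n$ on which $\mathcal T$ halts. They satisfy (4), where $\mu$ counts the letter $\mathsf m$.

*Proof.* We simulate $\mathcal T$ by a deterministic queue machine. An instruction of such a machine is determined by the control state and the front symbol of the queue. It removes that symbol, appends a fixed word, and changes the control state. The final state has no instruction.

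We use the standard simulation in which the tape is cycled through the queue together with a delimiter $\diamond$. The initial queue is $\diamond1^n$. If $\mathcal T$ halts, the machine writes $P_n$ and $R_n$ in unary with two different symbols. It then erases the queue in a last sweep, removing $\diamond$ last. Thus the queue is empty exactly in the final state. Two designated instructions of the last sweep are executed exactly $P_n$ and $R_n$ times.

Let $\Delta$ consist of the instructions and three letters $\mathsf a,\mathsf m,\mathsf b$. Define morphisms $\operatorname{rd}$ and $\operatorname{wr}$ that map an instruction to the symbol it removes and the word it appends. Put $\operatorname{wr}(\mathsf a)=1$, and let all remaining images be empty.

Let $\mathcal R$ be the regular language of words
$$w=\mathsf a^n\,\iota_1\cdots\iota_T\,\mathsf m^i\,\mathsf b^j,\qquad n\ge1,$$
in which the instructions $\iota_1,\ldots,\iota_T$ form a path of control states from the initial state to the final state. We claim that such a word satisfies
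$$\operatorname{rd}(w)=\diamond\operatorname{wr}(w)\tag{12}$$
if and only if $\iota_1\cdots\iota_T$ is the halting run on input $n$.

A halting run removes every symbol that was ever in the queue, so it satisfies (12). Conversely, assume (12), and suppose that $\iota_1,\ldots,\iota_{k-1}$ agree with the true run, where $k\le T$. The current state is not final, so the queue is nonempty. Its front is the $k$th symbol of $\diamond\operatorname{wr}(w)$, which by (12) is the symbol removed by $\iota_k$. By determinism, $\iota_k$ is the next true instruction. The claim follows by induction.

Number the queue symbols by $1,\ldots,d$, and let $\operatorname{val}$ read a queue word as an integer in base $d+1$. This map is injective. Appending a fixed word acts linearly on the pair $(\operatorname{val},1)$. Hence $\operatorname{val}(\operatorname{rd}(w))$ and $\operatorname{val}(\diamond\operatorname{wr}(w))$ are rational series.

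Let $P(w)$ and $R(w)$ count the two designated instructions. Let $\mu(w)$ and $\mu'(w)$ count $\mathsf m$ and $\mathsf b$, and put $H(w)\triangleq|w|-\mu(w)-\mu'(w)$. Define
$$\begin{aligned}
F(w)\triangleq{}&\mathbb 1[w\notin\mathcal R]+\big(\operatorname{val}(\operatorname{rd}(w))-\operatorname{val}(\diamond\operatorname{wr}(w))\big)^2\\
&+\big(\mu(w)-H(w)^2P(w)\big)^2+\big(\mu'(w)-H(w)^2R(w)\big)^2 .
\end{aligned}$$
This is a rational series with values in $\mathbb N_0$. Each halting input $n$ determines exactly one zero $w_n$, and there are no other zeros. Writing $H=H(w_n)\ge n$, we have $|w_n|\ge n$ and
$$\frac{\mu(w_n)}{|w_n|}=\frac{P_n}{P_n+R_n+1/H}.$$
This ratio lies between $a_n-1/H$ and $a_n$, which proves (4). $\square$
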